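# Low-rank Solutions of Lyapunov Inequalities With Indefinite Right-hand Side: A Dimension-free Bicriteria Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semidefinite programming is known to find lowest-rank positive semidefinite solutions of Lyapunov inequalities whose right-hand side is positive semidefinite. This paper treats an arbitrary right-hand side, written as $CC^T-DD^T$ with $[C\ D]$ of full column rank. Suppose that the continuous or discrete inequality has a solution of rank at most $r$. We compute a solution of rank $O(r^3\varepsilon^{-1}\log^3(2r/\varepsilon))$ of the inequality in which $DD^T$ is replaced by $(1+\varepsilon)DD^T$. The rank bound depends neither on the dimension nor on the conditioning. For rational data, the time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, where $\delta$ is a stability margin of the unknown solution.

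The method also gives guarantees for low-order Nevanlinna–Pick interpolation, $H^\infty$ filtering and frequency-weighted model reduction, with a factor $1+\varepsilon$ in the norm. Without any relaxation, at most $n+1$ semidefinite programs approximate the lowest rank of an $n\times n$ solution within the factor $\nu+1$, where $\nu$ is the number of negative eigenvalues of the right-hand side.

**Index Terms**—Lyapunov Inequality, Lowest-rank Solution, Approximation Algorithm, Nevanlinna–Pick Interpolation, Model Reduction

## I. INTRODUCTION

The rank of a solution of a Lyapunov inequality counts the states of an associated system. For this reason, the search for a simple model, filter or interpolant often leads to one of the problems

$$(P_0)\qquad \min\ \operatorname{rank}X\quad\text{s.t.}\quad AX+XA^T\succeq B,\quad X\succeq0,$$

$$(\hat P_0)\qquad \min\ \operatorname{rank}X\quad\text{s.t.}\quad X-AXA^T\succeq B,\quad X\succeq0.$$

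The usual convex approach replaces the rank by the trace [1], [2]. Mesbahi and Papavassilopoulos [3] proved that this is exact for $(\hat P_0)$ when $B\succeq0$; see also [4]. Luo, Tao and Xiu [5] extended the argument to Lyapunov and Stein-type transformations over symmetric cones, again with the right-hand side in the cone. These proofs use a least element of the feasible set. For indefinite $B$ there need be none, even when $A=0$ in $(\hat P_0)$.

The indefinite case is the one that encodes norm-constrained design. For $B=CC^T-DD^T$, the solutions correspond to contractive rational functions satisfying tangential interpolation conditions [6]. Without the norm bound, the minimal degree is found by linear algebra [7], [8]; see [9] for recent work on functional observers. With the norm bound, convex methods give interpolants whose degree is bounded in terms of the number of data [10], which may be far above the optimum.

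Model reduction is in a similar position. Hankel-norm approximation gives error bounds in the unweighted problem [11], and there are weighted variants [12], [13] and a quasi-convex relaxation [14]. Optimal $H^\infty$ approximation of prescribed order is NP-hard even for scalar functions [15]. For indefinite $(P_0)$ and $(\hat P_0)$, and for weighted reduction, we know of no earlier polynomial algorithm whose output order and relative error are both bounded independently of the state dimension and the conditioning.

We give such an algorithm. If a solution of rank $r$ exists, it returns one of rank $\tilde O(r^3/\varepsilon)$ after $DD^T$ is enlarged by the factor $1+\varepsilon$ (Theorem 3.1). Its running time depends logarithmically on a stability margin of the unknown solution, but its rank bound does not. The result comes from a general theorem on rational functions, in which the denominator degree is $\tilde O(r^2/\varepsilon)$ (Theorem 3.3). We also prove an approximation ratio $\nu+1$ with no relaxation (Theorem 3.5). For $B\succeq0$ this ratio is one.

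Two known ideas enter the algorithm. Fixing a "central" denominator makes the design problem convex [16]. Small hitting sets can be found by iterative reweighting [17], [18]. The new step is to show that the dual certificate of a failed convex problem indicates where the unknown poles lie. Reweighting then improves the denominator without increasing the bound on its degree.

Section II relates Lyapunov inequalities to polynomial pairs and develops the analytic tools. Sections III and IV treat the continuous and discrete cases, and Section V concludes.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for its supremum on the imaginary axis. A polynomial is *Hurwitz* if its roots have negative real parts. For an integer $\Delta\ge2$, put

$$\mathcal R_\Delta=\{s:\operatorname{Re}s\le-1/\Delta,\ |s|\le\Delta\}.$$

Throughout, $0<\varepsilon\le1$. Running times are in the Turing model, for rational input, and "poly" denotes a polynomial in the size of the data at hand. We use the standard root separation bounds [19]. In particular, a proper rational function without imaginary poles has norm at most $2^{\rm poly}$, and a nonzero eigenvalue of a rational matrix has modulus at least $2^{-\rm poly}$.

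### A. Lyapunov Inequalities and Polynomial Pairs

Let $A,E\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times q}$ and $D\in\mathbb R^{m\times p}$. We study the generalized inequality

$$\mathcal L(X):=AXE^T+EXA^T\succeq CC^T-DD^T,\qquad X\succeq0.\tag{2.1}$$

Problem $(P_0)$ has $E=I$. Every symmetric $B$ can be written as $CC^T-DD^T$ with $[C\ D]$ of full column rank. Then $q$ and $p$ are the numbers of positive and negative eigenvalues of $B$. The form $\mathcal L(X)$ vanishes on $\ker(XE^T)$, so in this case every solution satisfies

$$q\le\operatorname{rank}X.\tag{2.2}$$

For a solution $X$, define

$$\Phi(X)=\tfrac12(E+A)^T\Big(\tfrac12(E+A)X(E+A)^T+DD^T\Big)^{+}(E-A)X .$$

Let $\varrho$ be the largest modulus less than one among the eigenvalues of $\Phi(X)$, or zero if there is none. The *margin* of $X$ is $\delta(X)=1-\varrho>0$.

If $X$ and the data are rational, then $\log(1/\delta(X))$ is at most polynomial in their bit size. Indeed, when $\varrho>0$, the number $1-\varrho^2$ is a nonzero eigenvalue of $I-\Phi(X)\otimes\Phi(X)$.

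**Definition 2.1:** A *pair of order* $k$ consists of a real polynomial $d$ and a real $p\times q$ polynomial matrix $N$, both of degree at most $k$. It is *stable* if $d$ is Hurwitz of degree exactly $k$. A *linear constraint* is a family $\mathcal M=(\mathcal M_k)$ of linear spaces of pairs of order $k$ such that

$$\alpha\mathcal M_j\subseteq\mathcal M_k\quad\text{for every real polynomial }\alpha\text{ with }\deg\alpha\le k-j .$$

We assume that a rational basis of $\mathcal M_k$ can be computed in time polynomial in $k$ and the input size.

The constraint associated with (2.1) requires that

$$(sE+A)Z+DN=Cd\quad\text{for some polynomial matrix $Z$ of degree less than $k$.}\tag{2.3}$$

The next two lemmas are versions of the classical contraction and dissipativity arguments [6], [20].

**Lemma 2.2:** Let $X$ solve (2.1), and let $\Delta\ge2/\delta(X)$. There are real matrices $Y,F,G,H,J$, with $F$ of size $r_0\le\operatorname{rank}X$, such that:

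(i) $YY^T\preceq X$, and $YY^T$ solves (2.1);

(ii) $(F,G)$ is controllable, and the eigenvalues of $F$ lie in $\mathcal R_\Delta$;

(iii) $Q(s)=J+H(sI-F)^{-1}G$ satisfies $\|Q\|_\infty\le1$ and

$$(sE+A)Y(sI-F)^{-1}G+DQ(s)=C.\tag{2.4}$$

*Proof:* Write $X=YY^T$ with $Y$ of full column rank, and put $P_\pm=(E\pm A)Y/\sqrt2$. Then (2.1) says that

$$P_+P_+^T+DD^T\succeq P_-P_-^T+CC^T.$$

By Douglas's lemma [21], the matrix $\Gamma=[P_+\ D]^+[P_-\ C]$ is a contraction, and

$$[P_-\ \ C]=[P_+\ \ D]\,\Gamma,\qquad \Gamma=\begin{pmatrix}F_0&G_0\\H_0&J_0\end{pmatrix}.\tag{2.5}$$

The nonzero eigenvalues of $F_0$ are those of $\Phi(X)$.

After an orthogonal change of the columns of $Y$, the reachable subspace of $(F_0,G_0)$ is spanned by the first $r_0$ coordinates. Delete the other columns of $Y$ and the corresponding rows and columns of $\Gamma$. Identity (2.5) persists and $\Gamma$ remains a contraction, which proves (i).

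Now $(F_0,G_0)$ is controllable. If $x^*F_0=\lambda x^*$ with $|\lambda|=1$, contractivity gives $x^*G_0=0$, so $x=0$. Hence all eigenvalues of $F_0$ have modulus at most $1-\delta(X)$.

The function $Q=J_0+H_0(\lambda I-F_0)^{-1}G_0$ is contractive for $|\lambda|=1$. By (2.5),

$$(\lambda P_+-P_-)(\lambda I-F_0)^{-1}G_0+DQ=C.$$

Substituting $\lambda=(1+s)/(1-s)$ gives (2.4), with

$$F=(I+F_0)^{-1}(F_0-I),\qquad G=\sqrt2\,(I+F_0)^{-1}G_0$$

and suitable $H,J$. This substitution preserves controllability. Finally, if $|\lambda|\le1-\delta$, then $s=(\lambda-1)/(\lambda+1)$ satisfies $|s|\le2/\delta$ and $\operatorname{Re}s\le-\delta/2$. ∎

**Lemma 2.3:** Let $(d,N)$ be a stable pair of order $k$ satisfying (2.3) and $\|N/d\|_\infty\le1+\varepsilon/8$. Then there is $X\succeq0$ of rank at most $qk$ with

$$\mathcal L(X)\succeq CC^T-(1+\varepsilon)DD^T.\tag{2.6}$$

For rational input, a rational such $X$ is computable in polynomial time.

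*Proof:* The block companion form gives a controllable pair $(F,G)$ of order $qk$, with $F$ Hurwitz, such that

$$Z/d=Y(sI-F)^{-1}G,\qquad Q:=N/d=J+H(sI-F)^{-1}G.$$

By (2.3) and controllability, $C=EYG+DJ$ and $AY=-EYF-DH$. Thus for $X=YPY^T$, the difference of the two sides of (2.6) is $[EY\ D]\,\Xi(P)\,[EY\ D]^T$, where

$$\Xi(P)=\begin{pmatrix}-FP-PF^T-GG^T&-PH^T-GJ^T\\-HP-JG^T&(1+\varepsilon)I-JJ^T\end{pmatrix}.$$

It suffices to solve $\Xi(P)\succeq0$, which implies $P\succeq0$ because $F$ is Hurwitz.

Choose $\kappa\ge2^{-\rm poly}$ so small that the system

$$\dot x=F^Tx+H^Tu,\qquad y=(G^Tx+J^Tu,\ \kappa x)$$

has $L^2$ gain at most $1+\varepsilon/6$. Put $\gamma=1+\varepsilon/4$. The available storage $\sup_u(\|y\|_2^2-\gamma^2\|u\|_2^2)$ is a quadratic form $x(0)^TPx(0)$ satisfying the dissipation inequality [20]. That inequality reads

$$\Xi(P)\succeq\operatorname{diag}\big(\kappa^2I,\ (1+\varepsilon-\gamma^2)I\big).$$

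If $y_0$ is the free response, then $\|y\|_2\le\|y_0\|_2+(1+\varepsilon/6)\|u\|_2$. Hence $\|P\|\le2^{\rm poly}$. The solution set of $\Xi(P)\succeq0$ therefore contains a ball of radius $2^{-\rm poly}$ within distance $2^{\rm poly}$ of the origin. The ellipsoid method [22] finds a rational solution. ∎

### B. Rational Functions With Prescribed Poles

For $z$ and $\sigma$ in the open left half-plane, define

$$u_{z,\sigma}(s)=\frac{(s+\bar z)(\sigma-z)}{(s-z)(\sigma+\bar z)}.$$

Direct calculation gives

$$1-u_{z,\sigma}(s)=\frac{2\operatorname{Re}z\,(s-\sigma)}{(s-z)(\sigma+\bar z)},\qquad 1-|u_{z,\sigma}(i\omega)|^2=\frac{4\operatorname{Re}z\operatorname{Re}\sigma}{|\sigma+\bar z|^2}.\tag{2.7}$$

In particular, $|u_{z,\sigma}|<1$ on the imaginary axis. We also use the identity

$$2\operatorname{Re}(1-u)=|1-u|^2+1-|u|^2.\tag{2.8}$$

The first lemma constructs a nearly contractive function with a prescribed denominator and a prescribed root of the numerator.

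**Lemma 2.4:** Let $z_1,\dots,z_M,\sigma$ lie in the open left half-plane, and let $m_1,\dots,m_M,b$ be positive integers. Put

$$w_0=\prod_j(s-z_j)^{bm_j},\qquad S=\sum_jm_j(1-u_{z_j,\sigma}),\qquad \tau=2^{1-b}M.$$

There is a complex polynomial $\beta$, with $\deg\beta<\deg w_0$, such that $\varphi=(s-\sigma)\beta/w_0$ satisfies

$$|\varphi|\le1+\tau,\qquad |1-\varphi|\le\frac1{1+\operatorname{Re}S}+\tau$$

on the imaginary axis.

*Proof:* Regard $u_1,\dots,u_M$ first as independent variables in the closed unit disc. The geometric series gives

$$\frac1{1+\sum_jm_j(1-u_j)}=\sum_{\mathbf n}a_{\mathbf n}\prod_ju_j^{n_j},\qquad a_{\mathbf n}\ge0,\qquad\sum_{\mathbf n}a_{\mathbf n}=1.$$

Setting all variables but $u_j$ equal to one shows that, under the probability distribution $a$, the exponent $n_j$ is geometric with ratio $m_j/(1+m_j)$. Hence

$$\Pr(n_j\ge bm_j)=(1+1/m_j)^{-bm_j}\le2^{-b}.$$

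Replace each exponent $n_j$ by $\min(n_j,bm_j)$, and substitute $u_j=u_{z_j,\sigma}$. The resulting function $g$ differs from $1/(1+S)$ by at most $\tau$ on the imaginary axis.

Put $\varphi=1-g$. Since $\operatorname{Re}S\ge0$, we have $|S/(1+S)|\le1$, and both estimates follow.

Finally, $\varphi$ is a convex combination of terms $1-\prod_ju_j^{n_j}$ with $n_j\le bm_j$. Telescope each term and use the first identity in (2.7). This shows that $w_0\varphi$ is a polynomial of degree at most $\deg w_0$ and is divisible by $s-\sigma$. ∎

We next choose poles that make $\operatorname{Re}S$ large. Let $\mathcal P$ be a finite partition of $[-2\Delta,2\Delta)$ into half-open intervals, called *cells*. To a cell $U$ of length $|U|$ and midpoint $c$, assign the pole

$$z_U=-|U|+ic.$$

Call $U$ *near* $\omega\in\mathbb R$ if $\operatorname{dist}(\omega,U)\le|U|$. Let $\mathcal N(\omega)$ consist of those of the following three cells that exist:

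- the cell containing $\omega$;
- the first near cell lying entirely to the right of $\omega$;
- the first near cell lying entirely to the left of $\omega$.

Here "first" is counted outward from $\omega$. The *marks* of $\sigma=-y+ia\in\mathcal R_\Delta$ are the points $a-y$ and $a+y$. Both lie in $[-2\Delta,2\Delta)$.

**Lemma 2.5:** Let $\sigma=-y+ia\in\mathcal R_\Delta$ and $\omega\in\mathbb R$. Unless a mark of $\sigma$ lies in a cell $U\in\mathcal N(\omega)$ with $|U|\ge y/2$, we have

$$\sum_{U\in\mathcal P}\operatorname{Re}\big(1-u_{z_U,\sigma}(i\omega)\big)\ge\frac1{72}.$$

*Proof:* All terms are nonnegative. We distinguish three cases.

*Case 1: both cells containing the marks are shorter than $y/2$.* The cells between them lie in $[a-y,a+y]$ and have total length at least $y$. For each such cell,

$$|\sigma+\bar z_U|^2\le(3y)^2+y^2=10y^2.$$

By (2.7) and (2.8), its term is at least $|U|/(5y)$. The sum is therefore at least $1/5$.

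Otherwise, a mark $\xi$ lies in a cell $U$ with $|U|\ge y/2$, and by hypothesis $U\notin\mathcal N(\omega)$. Put $\ell=|i\omega-\sigma|$, and note that

$$|\omega-\xi|\le|\omega-a|+y\le\sqrt2\,\ell.$$

By (2.8), it suffices to find one cell whose function satisfies $|1-u|\ge1/6$ at $i\omega$.

*Case 2: $U$ is not near $\omega$.* Then $|U|<|\omega-\xi|$. Since $|i\xi-z_U|=|i\xi+\bar z_U|\le\frac{\sqrt5}2|U|$, we obtain

$$|i\omega-z_U|\le\big(1+\tfrac{\sqrt5}2\big)|\omega-\xi|\le3\ell,\qquad |\sigma+\bar z_U|\le\sqrt2\,y+\tfrac{\sqrt5}2|U|\le4|U|.$$

Now (2.7) gives $|1-u_{z_U,\sigma}(i\omega)|\ge1/6$.

*Case 3: $U$ is near $\omega$.* Since $U\notin\mathcal N(\omega)$, another near cell $U'$ lies between $\omega$ and $U$. Thus $|U'|\le|\omega-\xi|\le\sqrt2\,\ell$. Moreover,

$$|i\omega-z_{U'}|=|i\omega+\bar z_{U'}|\le2|U'|,\qquad|\sigma+\bar z_{U'}|\le\ell+2|U'|\le4\ell.$$

Now (2.7) gives $|1-u_{z_{U'},\sigma}(i\omega)|\ge1/4$. ∎

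### C. The Convex Subproblem

Let $T_1,T_2,T_3$ be proper real rational matrices of compatible sizes, without imaginary poles. The *cost* of a stable pair is

$$\|T_1-T_2(N/d)T_3\|_\infty.$$

Given a real Hurwitz polynomial $w$ of degree $k$, define on $\mathcal M_k$ the convex functions

$$f_\omega(d,N)=\max\left\{\Big|\frac dw-1\Big|,\ \ \Big\|\frac{dT_1-T_2NT_3}{w}\Big\|-1\right\}\bigg|_{s=i\omega}.$$

They satisfy $f_{-\omega}=f_\omega$.

**Lemma 2.6:** Given rational data and a rational $\eta\in(0,1)$, one can compute in polynomial time one of the following:

(a) a rational pair in $\mathcal M_k$ with $\sup_\omega f_\omega\le3\eta$;

(b) a symmetric, finitely supported rational probability measure $\mu$ on $\mathbb R$ such that $\int f_\omega\,d\mu\ge\eta$ for every pair in $\mathcal M_k$ with $\sup_\omega f_\omega\le3$.

*Proof:* Choose a rational basis of the space of functions $\big(d/w,\ (dT_1-T_2NT_3)/w\big)$. Let $x$ denote the coordinates and $|x|$ their maximum norm. The supremum norm of such a function lies between $|x|/R$ and $R|x|$ for some $1\le R\le2^{\rm poly}$. The upper bound follows from root separation. The lower bound follows by evaluating at polynomially many integer frequencies and applying Cramer's rule. In particular, each $f_\omega$ is $R$-Lipschitz, and $\sup f_\omega\le3$ implies $|x|\le4R$.

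For rational $x$, the open set $\{\omega:f_\omega(x)>3\eta\}$ is described by signs of univariate polynomials. Root isolation [19] either shows that it is empty or finds a rational point $\omega$ in it. In the latter case, approximate singular vectors give a rational affine function $\lambda\le f_\omega$ with $\lambda(x)>2\eta$.

Run the ellipsoid method [22, Section 3.2] on the cube $|x|\le5R$ with these cuts. It either finds (a), or produces polynomially many $\lambda_j\le f_{\omega_j}$ such that

$$\{x:|x|\le5R,\ \lambda_j(x)\le2\eta\text{ for all }j\}$$

has volume less than that of a cube of radius $\eta/R$.

Each $\lambda_j$ is $R$-Lipschitz, being an affine minorant of an $R$-Lipschitz function. Hence $\max_j\lambda_j>\eta$ throughout $|x|\le4R$. Linear programming duality gives convex weights $\mu_j$ with $\sum_j\mu_j\lambda_j\ge\eta$ on that cube. Placing mass $\mu_j/2$ at each of $\pm\omega_j$ gives (b). ∎

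## III. CONTINUOUS CASE

The main result is the following. No stability or regularity assumption is made on $A$ and $E$.

**Theorem 3.1:** There is a deterministic algorithm with the following property. Its input consists of rational $A,E,C,D,\varepsilon$ and an integer $1\le r\le n$. If (2.1) has a real solution $X^*$ of rank at most $r$, it returns a rational $X\succeq0$ with

$$\mathcal L(X)\succeq CC^T-(1+\varepsilon)DD^T,\qquad \operatorname{rank}X=O\!\left(\frac{q\,r^2}{\varepsilon}\log^3\frac{2r}\varepsilon\right).$$

The implied constant is absolute. If $[C\ D]$ has full column rank, then $q\le r$. The time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta(X^*))$.

We first solve the corresponding problem for pairs.

**Algorithm 3.2:** The input is $\mathcal M,T_1,T_2,T_3,r,\varepsilon,\Delta$. Put $\eta=\varepsilon/9$. Let $h$ be the least positive integer for which

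$$t:=2^h\ge2^{14}\,r(h+1)/\eta.$$

Divide $[-2\Delta,2\Delta)$ into $16\Delta^2$ half-open *atoms* of length $1/(4\Delta)$. Give every atom the weight $v=1$, and write $V$ for the current total weight. Repeat the following round.

1. For each $l=0,\dots,h$, group the atoms from left to right into a partition $\mathcal P_l$. Each cell is the longest run of remaining atoms of weight at most $2^lV/t$. If the first remaining atom is heavier than this, it forms a cell alone.

2. Put
$$w_0=\prod_{l=0}^h\ \prod_{U\in\mathcal P_l}(s-z_U)^{2h\cdot2^l},\qquad w=(w_0\bar w_0)^r,$$
where $\bar w_0$ has the conjugate coefficients.

3. Apply Lemma 2.6. In case (a), return the pair and stop.

4. In case (b), let $\mathcal N_l(\omega)$ be the set $\mathcal N(\omega)$ of the partition $\mathcal P_l$. Put $\chi_l(\xi,\omega)=1$ if $\xi$ lies in a cell of $\mathcal N_l(\omega)$ that has more than one atom, and $\chi_l(\xi,\omega)=0$ otherwise. The function
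$$\psi(\xi)=\int\sum_{l=0}^h2^{-l}\chi_l(\xi,\omega)\,d\mu(\omega)\in[0,2]$$
is constant on atoms. Replace $v$ by $v(1+\psi/2)$.

**Theorem 3.3:** Any pair returned by Algorithm 3.2 is stable, satisfies the constraint $\mathcal M$, has cost at most $1+\varepsilon$, and has order at most

$$K(r,\varepsilon):=c\,r^2\varepsilon^{-1}\log^3(2r/\varepsilon),$$

where $c$ is an absolute constant.

Suppose that $\mathcal M$ contains a stable pair $(d^*,N^*)$ of order at most $r$ and cost at most one, with the roots of $d^*$ in $\mathcal R_\Delta$. Then the algorithm stops within

$$1+9216\,r\eta^{-1}\log(16\Delta^2)\tag{3.1}$$

rounds. This many rounds take time polynomial in the input size, $r$, $1/\varepsilon$ and $\log\Delta$.

*Proof:* **The output.** Two consecutive cells of $\mathcal P_l$ have joint weight greater than $2^lV/t$. Hence

$$|\mathcal P_l|\le2t/2^l+1\le3t/2^l.$$

There are at most $6t$ cells in all, and

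$$k:=\deg w\le12\,r\,h(h+1)\,t.$$

Since $h=O(\log(2r/\varepsilon))$ and $t=O(rh/\varepsilon)$, this is at most $K(r,\varepsilon)$.

In case (a), the maximum principle gives $|d/w-1|\le\varepsilon/3$ on the closed right half-plane and at infinity. Thus $d$ is Hurwitz of degree $k$. The cost is at most

$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon.$$

**A comparison pair.** Take $d^*$ monic, with roots $\sigma_1,\dots,\sigma_{r_0}$ counted with multiplicity, where $r_0\le r$. Consider a round that ends in case (b).

Apply Lemma 2.4 to each $\sigma_j$. Use $b=2h$ and all the poles $z_U$, with multiplicity parameter $2^l$ for $U\in\mathcal P_l$. We obtain functions $\varphi_j$, with $\tau\le12/t$. Their product has the form

$$\theta:=\prod_j\varphi_j=\frac{\alpha d^*}{w},\qquad\deg\alpha\le k-r_0,$$

for a complex polynomial $\alpha$. Since $(1+12/t)^r\le2$, on the imaginary axis we have

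$$|\theta|\le2,\qquad|1-\theta|\le2\sum_j|1-\varphi_j|.\tag{3.2}$$

Let $\alpha_0$ be the coefficientwise real part of $\alpha$. Then $(d,N)=\alpha_0(d^*,N^*)$ belongs to $\mathcal M_k$, and

$$\frac dw(i\omega)=\tfrac12\Big(\theta(i\omega)+\overline{\theta(-i\omega)}\Big).$$

Because $N/d=N^*/d^*$ has cost at most one,

$$f_\omega(d,N)\le|(d/w)(i\omega)-1|\le3.$$

Property (b) and the symmetry of $\mu$ now give

$$\eta\le\int|1-\theta(i\omega)|\,d\mu(\omega).\tag{3.3}$$

**The certificate detects the marks.** Fix $j$ and $\omega$, and let $\xi_j^\pm$ be the marks of $\sigma_j$. Call level $l$ *good* if

$$\chi_l(\xi_j^+,\omega)=\chi_l(\xi_j^-,\omega)=0.$$

A cell of length at least $|\operatorname{Re}\sigma_j|/2\ge1/(2\Delta)$ has more than one atom. So Lemma 2.5 applies at every good level $l$, and the sum $S$ in Lemma 2.4 satisfies $\operatorname{Re}S(i\omega)\ge2^l/72$.

If all levels are good, then $1/(1+\operatorname{Re}S)\le72/t$. Otherwise, let $l$ be the lowest level that is not good. Then $1/(1+\operatorname{Re}S)\le144\cdot2^{-l}$: use level $l-1$ if $l\ge1$, and the trivial bound if $l=0$. In all cases,

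$$|1-\varphi_j(i\omega)|\le\frac{84}t+144\sum_l2^{-l}\big(\chi_l(\xi_j^+,\omega)+\chi_l(\xi_j^-,\omega)\big).$$

Insert this in (3.2) and (3.3). Since $168r/t\le\eta/2$, we obtain

$$\sum_{j,\pm}\psi(\xi_j^\pm)\ge\frac\eta{576}.\tag{3.4}$$

**The number of rounds.** Put $\Pi=\sum_{j,\pm}\log v(\xi_j^\pm)$, where $v(\xi)$ is the weight of the atom containing $\xi$. Initially $\Pi=0$. We have $\log(1+\psi/2)\ge\psi/4$ for $0\le\psi\le2$. By (3.4), each failed round increases $\Pi$ by at least $\eta/2304$.

On the other hand, $\mathcal N_l(\omega)$ has at most three cells, and each cell counted by $\chi_l$ has weight at most $2^lV/t$. Therefore

$$\sum_{\rm atoms}v\psi\le\frac{3(h+1)}t\,V.$$

So one round increases $\log V$ by at most $3(h+1)/(2t)$. Since $\Pi\le2r\log V$, after $T$ failed rounds we have

$$\frac{T\eta}{2304}\le2r\log(16\Delta^2)+\frac{3r(h+1)}t\,T\le2r\log(16\Delta^2)+\frac{T\eta}{4608}.$$

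This proves (3.1).

**The running time.** The atoms are never listed. The weight is stored as a step function, which acquires at most $6t$ new breakpoints per round, and the cells are found by binary search. All cell endpoints lie on the fixed grid. Thus every call to Lemma 2.6 has polynomial size, independently of the previous weights. The bit sizes of the weights grow only additively from round to round. ∎

*Proof of Theorem 3.1:* Use the constraint (2.3), with $T_1=0$ and $T_2,T_3$ identity matrices. Apply Lemma 2.2 to $X^*$, and put

$$d^*=\det(sI-F),\qquad N^*=d^*Q.$$

This is a stable pair of order at most $r$ and cost at most one. By (2.4), it satisfies (2.3) with $Z=Y\operatorname{adj}(sI-F)G$. Its roots lie in $\mathcal R_\Delta$ whenever $\Delta\ge2/\delta(X^*)$.

Run Algorithm 3.2 with accuracy $\varepsilon/8$ for $\Delta=2,4,16,256,\dots$, stopping each run after the number of rounds in (3.1). By Theorem 3.3, a pair is returned no later than the first run with $\Delta\ge2/\delta(X^*)$. Lemma 2.3 turns it into the required matrix. The assertion $q\le r$ is (2.2). ∎

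**Remark 3.4:** If a lower bound on the margin of some lowest-rank solution is known, one can fix $\Delta$ and try $r=1,2,\dots$ in turn. The optimal rank then need not be supplied.

We next give a guarantee that leaves the inequality unchanged. Consider polynomial vectors $(x,a,b)$, of lengths $n,p,q$, such that

$$(sE+A)x+Da=Cb.\tag{3.5}$$

Define the *degree* of such a solution as the degree of $(sx,a,b)$. Let $W_k\subseteq\mathbb R^n$ be the span of the coefficients of $x$, over all solutions of degree at most $k$. These nested spaces are computable by linear algebra. The proof below adapts the minimal basis method of [7], [8].

**Theorem 3.5:** Suppose that $sE+A$ has full column rank over $\mathbb R(s)$, as it does in $(P_0)$. Let (2.1) be feasible, with lowest rank $r^*$. Let $k_0$ be the least $k$ for which (2.1) has a solution with range in $W_k$. Then $k_0\le r^*$, and every solution with range in $W_{k_0}$ has rank at most $(p+1)r^*$.

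*Proof:* Apply Lemma 2.2 to a lowest-rank solution. By (i) and minimality, $r_0=r^*$. The controller form of $(F,G)$ [23, Chapter 6] gives polynomial matrices $S$ and $R$ with $(sI-F)S=GR$ and the following properties:

- $R$ is nonsingular of size $q$, with column degrees $\rho_1\le\dots\le\rho_q$ summing to $r^*$;
- column $j$ of $S$ has degree less than $\rho_j$;
- the coefficients of $S$ span $\mathbb R^{r^*}$.

By (2.4), the columns of $(YS,\ HS+JR,\ R)$ are $q$ independent solutions of (3.5), of degrees at most $\rho_1,\dots,\rho_q$. Hence the range of $Y$ lies in $W_k$ for $k=\rho_q$, and $k_0\le k\le r^*$.

The solutions of (3.5) form a polynomial module. Its rank is at most $p+q$, because $(a,b)$ determines $x$. Choose a basis $v_j$ for which the vectors $(sx,a,b)$ are column reduced, with degrees $\kappa_1\le\kappa_2\le\cdots$. The predictable degree property [7] states that

$$\deg\sum_j\alpha_jv_j=\max_j(\deg\alpha_j+\kappa_j).$$

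It implies that $\kappa_j\le\rho_j$ for $j\le q$. It also implies that $W_k$ is spanned by the $x$-coefficients of those $v_j$ with $\kappa_j\le k$. Each such $v_j$ has at most $\kappa_j$ of these coefficients. Therefore

$$\dim W_{k_0}\le\dim W_k\le\sum_{j\le q}\rho_j+pk\le(p+1)r^*.\qquad ∎$$

Thus at most $n+1$ semidefinite feasibility problems, solved exactly, give the ratio $p+1$. For $B\succeq0$ we may take $p=0$, and the result is exact for every square $A$, symmetric or not.

Theorem 3.3 can also be used with no interpolation constraint.

**Corollary 3.6:** Let $T_1,T_2,T_3$ be as in Section II-C, with rational coefficients. Suppose that some proper real rational $p\times q$ matrix $Q^*$, of McMillan degree at most $r$ and with poles in $\mathcal R_\Delta$, satisfies

$$\|T_1-T_2Q^*T_3\|_\infty\le1.$$

Then one can compute a stable $Q$ of McMillan degree at most $\min(p,q)K(r,\varepsilon)$ with

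$$\|T_1-T_2QT_3\|_\infty\le1+\varepsilon.$$

The time is polynomial in the input size, $r$, $1/\varepsilon$ and $\log\Delta$.

*Proof:* Let $\mathcal M_k$ consist of all pairs of order $k$, and let $d^*$ be the characteristic polynomial of a minimal realization of $Q^*$. Apply Theorem 3.3. The function $N/d$ has a realization of order $\min(p,q)\deg d$. ∎

**Example 3.7:** Two standard problems have this form.

(i) With $T_1=W_oGW_i$, $T_2=W_o$ and $T_3=W_i$, the cost is the frequency-weighted reduction error $\|W_o(G-Q)W_i\|_\infty$. For a scalar model $G$, any error level attained at order $r$ is attained within the factor $1+\varepsilon$ at order $K(r,\varepsilon)$. This bound is independent of the orders of $G,W_o,W_i$ and of the dynamic range of the weights.

(ii) Let $T_1$ map a disturbance to a signal, let $T_3$ map it to the measurements, and put $T_2=I$. This is reduced-order $H^\infty$ filtering. For a scalar signal, the order bound is independent of the number of measurements.

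## IV. DISCRETE CASE

The freedom to choose $E$ in (2.1) makes the discrete inequality a special case.

**Theorem 4.1:** Let $A\in\mathbb R^{n\times n}$ be arbitrary, and let $B=CC^T-DD^T$ with $[C\ D]$ of full column rank.

(i) Given rational $A,C,D,\varepsilon$ and an integer $1\le r\le n$, suppose that $(\hat P_0)$ has a feasible point $X^*$ of rank at most $r$. Then one can compute a rational $X\succeq0$ with

$$X-AXA^T\succeq CC^T-(1+\varepsilon)DD^T,\qquad\operatorname{rank}X=O\big(r^3\varepsilon^{-1}\log^3(2r/\varepsilon)\big).$$

The time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta(X^*))$, where the margin refers to the pencil in (4.1) below.

(ii) If $(\hat P_0)$ is feasible, at most $n+1$ semidefinite feasibility problems give a feasible point whose rank is at most $\nu+1$ times the lowest. Here $\nu$ is the number of negative eigenvalues of $B$.

*Proof:* Put $E'=I+A$ and $A'=(I-A)/2$. Then

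$$A'XE'^T+E'XA'^T=X-AXA^T.\tag{4.1}$$

The pencil $sE'+A'$ equals $I$ at $s=1/2$. Theorems 3.1 and 3.5 therefore apply. ∎

We finish with tangential Nevanlinna–Pick interpolation in the disc. Let $\zeta_1,\dots,\zeta_n$ be distinct points of the open unit disc, and let $u_j\in\mathbb C^{1\times p}$ and $y_j\in\mathbb C^{1\times q}$. Assume that all real and imaginary parts are rational numbers.

**Corollary 4.2:** Let $0<\delta\le1$ be rational. Suppose that a real rational matrix $Q^*$ of McMillan degree at most $r$ is analytic for $|\zeta|<1/(1-\delta)$, is contractive on the unit disc, and satisfies $u_jQ^*(\zeta_j)=y_j$ for all $j$. Then one can compute a real rational $Q$, analytic on the closed disc, that satisfies the same interpolation conditions exactly and has

$$\sup_{|\zeta|\le1}\|Q(\zeta)\|\le1+\varepsilon,\qquad\deg_{\rm McM}Q\le\min(p,q)\,K(r,\varepsilon).$$

The time is polynomial in the input size, $r$, $1/\varepsilon$ and $\log(1/\delta)$.

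*Proof:* The substitution $s=(1-\zeta)/(1+\zeta)$ preserves McMillan degree. It sends the nodes to points $s_j$ in the right half-plane, and the poles of $Q^*$ into $\mathcal R_\Delta$ with $\Delta=\lceil2/\delta\rceil$. The equations $u_jN(s_j)=y_jd(s_j)$ define a linear constraint. Apply Theorem 3.3 with cost $\|N/d\|_\infty$. ∎

## V. CONCLUDING REMARKS

We have obtained rank guarantees for continuous and discrete Lyapunov inequalities with no sign condition on the right-hand side. If the term $DD^T$ may be enlarged by the factor $1+\varepsilon$, a rank polynomial in the optimum and $1/\varepsilon$ can be found, whatever the dimension. If the inequality must be kept exactly, the loss is at most one plus the number of negative eigenvalues.

The results have limitations. The constants in Algorithm 3.2 are large, and we do not claim that the exponents are optimal. The running time depends on the logarithm of a margin as well as on the input size. The proofs use the semidefinite cone and a single matrix pencil, so they do not cover the general Stein-type transformations of [5]. Nor do they cover unrestricted feedback synthesis, where stabilization by a static gain is already NP-hard [24], [25].

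Two questions remain. Can the output rank be made nearly linear in the optimum? Can a dimension-free bound be achieved without the factor $1+\varepsilon$?

## REFERENCES

[1] M. Fazel, H. Hindi, and S. Boyd, "A rank minimization heuristic with application to minimum order system approximation," in *Proc. Amer. Contr. Conf.*, 2001, pp. 4734–4739.

[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, pp. 471–501, 2010.

[3] M. Mesbahi and G. P. Papavassilopoulos, "On the rank minimization problem over a positive semidefinite linear matrix inequality," *IEEE Trans. Auto. Contr.*, vol. 42, pp. 239–243, 1997.

[4] P. A. Parrilo and S. Khatri, "On cone-invariant linear matrix inequalities," *IEEE Trans. Auto. Contr.*, vol. 45, pp. 1558–1563, 2000.

[5] Z. Luo, J. Tao, and N. Xiu, "Lowest-rank solutions of continuous and discrete Lyapunov equations over symmetric cone," *Linear Algebra Appl.*, vol. 452, pp. 68–88, 2014.

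[6] J. A. Ball, I. Gohberg, and L. Rodman, *Interpolation of Rational Matrix Functions*, Birkhäuser, 1990.

[7] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, pp. 493–520, 1975.

[8] A. C. Antoulas, J. A. Ball, J. Kang, and J. C. Willems, "On the solution of the minimal rational interpolation problem," *Linear Algebra Appl.*, vol. 137/138, pp. 511–573, 1990.

[9] T. Fernando, "Complete characterization of minimum-order functional observers from Darouach to Luenberger," arXiv:2609.37992.

[10] C. I. Byrnes, T. T. Georgiou, and A. Lindquist, "A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint," *IEEE Trans. Auto. Contr.*, vol. 46, pp. 822–839, 2001.

[11] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Internat. J. Control*, vol. 39, pp. 1115–1193, 1984.

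[12] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," in *Proc. IEEE Conf. Decision Contr.*, 1984, pp. 127–132.

[13] G. A. Latham and B. D. O. Anderson, "Frequency-weighted optimal Hankel-norm approximation of stable transfer functions," *Systems Control Lett.*, vol. 5, pp. 229–236, 1985.

[14] K. C. Sou, A. Megretski, and L. Daniel, "A quasi-convex optimization approach to parameterized model order reduction," *IEEE Trans. Computer-Aided Design*, vol. 27, pp. 456–469, 2008.

[15] R. Ghane and B. Hassibi, "Scalar $H_\infty$ rational approximation is NP-hard," arXiv:2612.46146.

[16] D. Henrion, M. Šebek, and V. Kučera, "Positive polynomials and robust stabilization with fixed-order controllers," *IEEE Trans. Auto. Contr.*, vol. 48, pp. 1178–1186, 2003.

[17] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, pp. 488–499, 1995.

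[18] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, pp. 463–479, 1995.

[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[20] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Auto. Contr.*, vol. 16, pp. 621–634, 1971.

[21] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, pp. 413–415, 1966.

[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[23] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[24] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

[25] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.
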